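# The Limits of Memory-Optimal Schedules for SDF

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the channels of a Synchronous Data Flow (SDF) program share one pool of memory, the cost of a schedule is the largest number of tokens present at any one time. Jones, Mestre and Scholz showed that minimizing this peak is NP-hard when the initial tokens can be chosen freely.

We show that, with data rates written in binary, the problem is PSPACE-complete. So is the version in which the graph is acyclic, the channels start empty, and every rate is 1 or 2. Both versions can be approximated within a factor $2n$, where $n$ is the number of actors. Our main result is that this factor is essentially optimal under a standard lattice assumption. Approximating the optimal peak within $n^{1-\varepsilon}$, even on trees of depth two with binary-encoded rates, would let us approximate the length of the shortest vector of any lattice within a polynomial factor.

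**Keywords:** Synchronous Data Flow (SDF) · Scheduling · Shared memory · Approximation · Lattices

## 1 Introduction

An SDF program [13] is a network of *actors* joined by FIFO *channels*. Each firing of an actor moves a fixed number of tokens on each adjacent channel. A compiler can therefore fix a periodic schedule and reserve all buffer memory before the program runs. The amount it must reserve depends on the schedule and on whether channels may share space.

Jones, Mestre and Scholz [11] studied this problem under *flexible initialization*, where the compiler also chooses the initial number of tokens on each channel. If every channel has its own buffer, their algorithm CANONICAL is optimal. Sharing can save far more memory, but they showed that the corresponding objective, Min-Max-Sum, is NP-hard.

NP-hardness leaves the main questions open. It does not exclude good approximations, and for single-rate graphs they exist: rooted trees can be scheduled optimally [16], and acyclic graphs within $O(\log n)$ [3]. Nor does it place the problem in NP, since a period can be exponentially long. We ask how much of the saving offered by shared memory an efficient compiler can secure.

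**Contributions:** We treat both flexible initialization and acyclic graphs whose channels start empty. All numbers are written in binary.

- CANONICAL is a $2n$-approximation under flexible initialization, and a shifted variant achieves the same factor for an empty start (Theorem 1).
- In either version, computing a memory size within $n^{1-\varepsilon}$ of the optimum is at least as hard as approximating the shortest vector problem within some polynomial factor. This holds on out-trees of depth two. On the same trees, every constant factor is impossible unless P = NP (Theorem 2).
- Both exact problems are PSPACE-complete. For an empty start, rates 1 and 2 suffice (Theorem 3).

The intractability of polynomial approximations to the shortest vector problem is a basic assumption of lattice cryptography [17]. Under it, CANONICAL has essentially the best possible guarantee in terms of $n$, although it makes no attempt to share memory.

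## 2 Motivating Example

Let $K$ be even and $P=K^2$. A root actor feeds $K$ *hubs* over channels with unit rates, and each hub feeds two *leaves*. A leaf consumes $P$ tokens per firing. A hub with its leaves is a *star*.

Suppose first that a hub sends $K+1$ tokens to each leaf per firing. The two leaves become fireable together, at least once in every $K$ hub firings. After they fire, each of their channels holds at most $K$ tokens. We can let the root run ahead to the next such moment and then advance the stars one at a time. The peak is at most $5P$.

Now let a hub send $K+1$ tokens to one leaf and $K-1$ to the other. Take any schedule and any initial tokens, and consider the moment when the root has fired $P/4$ times. If a hub has fired $\nu$ times, its input channel has changed by $P/4-\nu$ tokens. The difference between its two output channels has changed by $2\nu$ modulo $P$. Whatever $\nu$ is, the absolute changes of the three channels add up to at least $P/4$. The peak is therefore at least $KP/8$.

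With separate buffers, both programs need about $2KP$ cells. With shared memory, they differ by a factor linear in the number of actors. The cause is an integer combination of the rates that is small but nonzero. In a star with many leaves, detecting such a combination is a lattice problem.

## 3 Problem Statement

A stream graph is a connected directed graph $(V,E)$ without loops, with $n=|V|$ actors. Channel $(u,v)$ has positive integer rates $p(u,v)$ for production and $c(u,v)$ for consumption. We assume that the balance equations $p(u,v)r(u)=c(u,v)r(v)$ have a positive integer solution, and $r$ denotes the smallest one. A *periodic schedule* is a sequence in which each actor $u$ occurs $r(u)$ times.

If $u$ has fired $\nu(u)$ times, its *progress* is $x(u)=\nu(u)/r(u)$. Let $w(u,v)=p(u,v)r(u)$. Starting from the fill-state $t:E\to\mathbb N$, channel $(u,v)$ then holds

$$f(u,v)=t(u,v)+w(u,v)\,\bigl(x(u)-x(v)\bigr)\tag{1}$$

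tokens.

**Definition 1.** A periodic schedule with initial fill-state $t$ is *admissible* if $f\ge 0$ after every prefix. Its *peak* is the maximum of $\sum_{e\in E}f(e)$ over all prefixes.

We study two versions of Min-Max-Sum.

- **Flexible initialization.** $\mathrm{OPT}$ is the least peak of an admissible schedule, over all $t$. This is problem (P3) of [11].
- **Empty start.** For an acyclic graph, $\mathrm{OPT}_0$ is the least peak of an admissible schedule with $t=0$.

Clearly $\mathrm{OPT}\le \mathrm{OPT}_0$. We allow parallel channels for convenience. By (1), the least fill that a given schedule needs on a channel is proportional to $w$. Hence merging parallel channels by adding their rates changes neither optimum.

An *$\alpha(n)$-approximation* is a polynomial-time algorithm that returns a memory size between the optimum and $\alpha(n)$ times the optimum. Our algorithms also generate, one firing at a time, a schedule that fits in this size. Our lower bounds concern computing the size.

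## 4 Scheduling within a Factor 2n

CANONICAL gives the $i$-th firing of $u$ the priority $(i-1)/r(u)$ and executes firings in order of priority. With a suitable initial fill-state, channel $e$ never holds more than $p(e)+c(e)-\gcd(p(e),c(e))$ tokens [11, Lemma 2]. For an empty start, we shift the priorities using a linear program of the kind used in retiming [14].

**Algorithm 1.** SHIFTED$(V,E,p,c)$

1. Find $\delta\in\mathbb Q^V$ minimizing $Z=\sum_{(u,v)\in E}w(u,v)(\delta(u)-\delta(v))$, subject to $\delta(u)-\delta(v)\ge 1/r(v)$ for all $(u,v)\in E$.
2. Report the memory size $Z+\sum_e p(e)$.
3. For $1\le i\le r(u)$, give the $i$-th firing of $u$ the priority $(i-1)/r(u)-\delta(u)$.
4. Execute firings in increasing order of priority, keeping only the next firing of each actor in a priority queue.

**Lemma 1.** *On an acyclic graph, SHIFTED is admissible from the empty state and respects the reported size. Moreover, $Z\le n\cdot\mathrm{OPT}_0$.*

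*Proof.* Let $[y]$ be the point of $[0,1]$ nearest to $y$. Just after a firing of priority $\kappa$, every actor satisfies

$$[\kappa+\delta(u)]\le x(u)\le[\kappa+\delta(u)+1/r(u)].$$

For a channel $(u,v)$ this gives $0\le x(u)-x(v)\le\delta(u)-\delta(v)+1/r(u)$. The first claim follows from (1).

Let $x^z$ be the progress vector of an optimal schedule just before the first firing of $z$. Every channel $(u,v)$ has $x^z(u)\ge x^z(v)$ for all $z$, and $x^v(u)-x^v(v)\ge1/r(v)$. So $\delta=\sum_z x^z$ is feasible. Its value is a sum of $n$ token counts, each at most $\mathrm{OPT}_0$. ∎

**Theorem 1.** *CANONICAL gives a $2n$-approximation for $\mathrm{OPT}$. On acyclic graphs, SHIFTED gives a $2n$-approximation for $\mathrm{OPT}_0$.*

*Proof.* The inputs of a firing are all present just before it, and its outputs just after it. Summing over actors, each of $\sum_e p(e)$ and $\sum_e c(e)$ is at most $n$ times the peak of any admissible schedule. Now apply the bound from [11] and Lemma 1. ∎

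## 5 Hardness of Approximating Memory Usage

An instance of $\mathrm{GapSVP}_\gamma$ consists of a rational $d>0$ and an integer matrix $B$ with $k$ rows and linearly independent columns. Let $\lambda_1$ be the least Euclidean length of $Bu$ over nonzero integer vectors $u$. The task is to distinguish $\lambda_1\le d$ from $\lambda_1>\gamma d$.

We reach this problem through an intermediate quantity. Write $\langle y\rangle$ for the distance from $y$ to the nearest integer. For a list $\Psi=(\psi_1,\dots,\psi_m)$ of linear forms with integer coefficients in real variables $\theta,\xi_1,\dots,\xi_h$, define

$$\phi(\theta)=\min_{\xi}\sum_{i=1}^m\langle\psi_i(\theta,\xi)\rangle,\qquad \Phi(\Psi)=\max_\theta\phi(\theta).$$

The extrema exist by continuity and periodicity. We first show that the memory usage of a tree measures $\Phi$. The root determines the slowly changing variable $\theta$, while a hub can obtain almost any $\xi$ by lagging slightly behind the root.

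**Lemma 2.** *Given $\Psi$ and an integer $K\ge1$, we can construct an integer $P$ and an out-tree of depth two with $K(2m+1)+2$ actors such that*

$$\tfrac12(K\Phi-1)\;\le\;\mathrm{OPT}/P\;\le\;\mathrm{OPT}_0/P\;\le\;K\Phi+4m+3.$$

*The construction takes time polynomial in $K$ and the size of $\Psi$.*

*Proof.* Introduce variables $\zeta_1,\dots,\zeta_m$ and consider the $2m$ *leaf forms* $\psi_i+\zeta_i$ and $\zeta_i$. Let $\Gamma$ be the largest sum of absolute coefficients of a leaf form, and put

$$\beta=m\Gamma,\qquad Q=4K\beta,\qquad P=Q^{h+m+1}.$$

With an integer $\tau$ we associate the point

$$\omega(\tau)=(\theta,\xi,\zeta)=\frac{\tau}{P}\,(1,Q,Q^2,\dots,Q^{h+m}).$$

For a leaf form $\chi$, let $a_\chi\in\{1,\dots,P\}$ be congruent to $\chi(1,Q,\dots,Q^{h+m})$ modulo $P$. Then $\chi(\omega(\tau))\equiv a_\chi\tau/P \pmod 1$.

The root feeds $K$ hubs over channels with $p=c=\beta$. Each hub has one leaf for each leaf form $\chi$, attached with $p=a_\chi$ and $c=P$. The root has one additional leaf, attached with $p=1$ and $c=P$. The repetition is thus $P$ for the root and hubs, $a_\chi$ for a leaf of type $\chi$, and 1 for the additional leaf.

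*Upper bound.* Call $\tau\in\{0,\dots,P\}$ *quiet* if

$$\sum_\chi (a_\chi\tau\bmod P)\le P(\Phi+1/K).$$

Both $0$ and $P$ are quiet. We claim that each interval $[jP/Q,(j+1)P/Q)$ with $0\le j<Q$ contains a quiet integer.

Set $\theta=j/Q$ and choose $\xi$ attaining $\phi(\theta)$. Let $y_i\in[-\frac12,\frac12]$ be congruent to $\psi_i(\theta,\xi)$ modulo 1. Put $\eta=\Gamma/Q$ and $\zeta_i=\max(0,-y_i)+\eta$. At this point the two leaf forms of index $i$ are congruent to $\max(0,y_i)+\eta$ and $\max(0,-y_i)+\eta$.

The $h+m+1$ digits of $\tau$ in base $Q$ are, in order, the first fractional digits of the coordinates of $\omega(\tau)$. So some $\tau$ with leading digit $j$ has $\omega(\tau)$ within $1/Q$ of $(\theta,\xi,\zeta)$ in every coordinate, modulo 1. This perturbation moves each leaf form by at most $\eta$ modulo 1. The fractional parts of the two forms of index $i$ then sum to at most $|y_i|+4\eta$. Since $4m\eta=1/K$, this $\tau$ is quiet.

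For consecutive quiet integers $\tau<\tau'$, fire the root $\tau'-\tau$ times. Then take the stars one at a time. Fire the hub $\tau'-\tau$ times, firing every fireable leaf after each hub firing. Fire the additional leaf at the end of the period.

The channels into the hubs hold at most $K\beta\cdot2P/Q=P/2$ tokens in total, and the additional channel holds at most $P$. The resting stars hold at most $P(K\Phi+1)$, and the advancing star at most $4mP$. This proves the upper bound.

*Lower bound.* The function $\phi$ is $\beta$-Lipschitz, so some $\sigma\in\{0,\dots,P\}$ has $P\phi(\sigma/P)\ge P\Phi-\beta$. In any admissible schedule, compare the initial state with a state in which the root has fired $\sigma$ times.

Consider a hub that has fired $\nu$ times. Its input channel has changed by $\beta(\sigma-\nu)$, and its output channel of type $\chi$ by $a_\chi\nu$ modulo $P$. Each $\psi_i$ is the difference of its two leaf forms. Hence the absolute changes of these channels sum to at least

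$$\beta|\sigma-\nu|+P\sum_\chi\langle\chi(\omega(\nu))\rangle\;\ge\;\beta|\sigma-\nu|+P\phi(\nu/P)\;\ge\;P\phi(\sigma/P).$$

Fills are nonnegative, so the absolute change of a channel is at most the sum of its fills in the two states. Summing over the hubs, twice the peak is at least $K(P\Phi-\beta)\ge P(K\Phi-1)$. ∎

Next we show that $\Phi$ can express how far a line strays from a lattice. For a full-rank lattice $\Lambda\subseteq\mathbb Z^N$, let $\mu(\Lambda)$ be the maximum $\ell_1$-distance from a point on the last coordinate axis to $\Lambda$.

**Lemma 3.** *Let $\Lambda=C\mathbb Z^N$ for a nonsingular integer matrix $C$, and let $R$ be a positive integer. In polynomial time we can construct a list $\Psi$ with*

$$\min\{1/4,\ \mu(\Lambda)/R\}\le\Phi(\Psi)\le4\mu(\Lambda)/R.$$

*Proof.* Let $v$ be the last unit vector, $q=R|\det C|$, and $\lambda=\lceil\log_2|\det C|\rceil$. Let $\lambda'$ be the least integer such that $2^{\lambda'}\ge\sum_{i,j}|C_{ij}|$. For each $j\le N$, take the forms

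$$2^l\xi_j\quad(0\le l\le\lambda),\qquad 2^l\bigl(qC^{-1}(\theta v-\xi)\bigr)_j\quad(0\le l\le\lambda').$$

Their coefficients are integers.

Given $\theta$, choose $y$ with $q\theta v-y\in\Lambda$ and $\|y\|_1\le\mu(\Lambda)$, and set $\xi=y/q$. The second family takes integer values. The first contributes at most $2^{\lambda+1}\mu(\Lambda)/q\le4\mu(\Lambda)/R$.

Conversely, suppose $\Phi<1/4$. Fix $\theta$ and choose a minimizer $\xi\in[-\frac12,\frac12]^N$. Let $\Phi_1$ and $\Phi_2$ be the contributions of the two families. Whenever $\langle y\rangle\le1/4$, we have $\langle2y\rangle=2\langle y\rangle$. Applying this repeatedly gives

$$\|q\xi\|_1\le q2^{-\lambda}\Phi_1\le R\Phi_1.$$

In the same way, $qC^{-1}(\theta v-\xi)$ is within $\ell_1$-distance $2^{-\lambda'}\Phi_2$ of $\mathbb Z^N$. So $q\theta v-q\xi$ is within $\Phi_2$ of $\Lambda$, and $q\theta v$ is within $R\Phi_1+\Phi_2\le R\Phi$. As $\theta$ was arbitrary, $\mu(\Lambda)\le R\Phi$. ∎

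The last step turns one short vector into lattice points along a whole line. The number of forms must be bounded in terms of the dimension, regardless of the bit length of $B$.

**Lemma 4.** *Given a GapSVP instance $(B,d)$ and an integer $s\ge1$, we can construct, in time polynomial in $s$ and the input size, a collection of lists of $(k+s)^{O(1)}$ forms each, such that:*

1. *if $\lambda_1\le d$, some list has $\Phi\le2(s+2)/2^s$;*
2. *if $\lambda_1>3\cdot2^sd$, every list has $\Phi\ge1/4$.*

*Proof. Bounding the numbers.* Apply LLL reduction [15]. The new basis $b_1,b_2,\dots$ has Gram–Schmidt coefficients of absolute value at most $1/2$, and $\|b_{i+1}^*\|^2\ge\|b_i^*\|^2/2$.

Discard the last basis vector as long as its Gram–Schmidt length exceeds $d$. No lattice vector of length at most $d$ uses it, so both cases are preserved. If nothing remains, output the empty collection. Otherwise all remaining vectors have length at most $k2^{k/2}d$. We continue to call the basis $B$.

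A shortest vector $Bu$ has coordinate at most $\|b_1\|/\|b_i^*\|\le2^{k/2}$ in absolute value along $b_i^*$. Thus $|u_i|\le2^{k/2}+\frac12\sum_{j>i}|u_j|$, which gives $\|u\|_1\le U:=4^k$.

*Passing to $\ell_1$.* Construct a $\pm1$ matrix $S$ with $k$ columns and $N_0=k^{O(1)}$ rows, such that the entries of a uniformly random row are unbiased and 4-wise independent [2]. The fourth moment inequality [4] gives, for all $y$,

$$N_0\|y\|_2/\sqrt3\le\|Sy\|_1\le N_0\|y\|_2.$$

Let $G_0$ be $(U/d)SB$ with its entries rounded to the nearest integer. Rounding changes the image of $u$ by at most $N_0\|u\|_1/2$ in the $\ell_1$ norm. Put

$$D=3N_0U,\qquad T=2^sD\bigl(1+\max_{i,j}|(G_0)_{ij}|\bigr),\qquad G=\begin{pmatrix}G_0&TI\\N_0I&0\end{pmatrix}.$$

The matrix $G$ is nonsingular, and its encoding has size $(k+s)^{O(1)}$.

In case 1, a shortest vector gives $\|G(u,0)\|_1\le N_0U+N_0U/2+N_0U\le D$.

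In case 2, suppose $\|G(u,z)\|_1\le2^{s-1}D$ for an integer vector $(u,z)$. Then $\|u\|_1\le2^{s-1}D$, and the choice of $T$ forces $z=0$. If $u\ne0$, then

$$\|G(u,0)\|_1\ge(U/d)\|SBu\|_1>2^sD/\sqrt3>2^{s-1}D,$$

a contradiction. So every nonzero vector in the lattice of $G$ has $\ell_1$ norm above $2^{s-1}D$.

*Covering a line.* For each column index $j$ of $G$ and each $g\in\{0,\dots,2k\}$, let $\Lambda_{j,g}$ be the full-rank lattice of points

$$\Bigl(2^gGu^0,\ \dots,\ 2^gGu^{s-1},\ D\sum_{i=0}^{s-1}2^iu^i_j+2^{s+g}Dz\Bigr),$$

where $u^0,\dots,u^{s-1}$ are integer vectors and $z$ is an integer. Write $D'=2^gD$.

In case 1 we have a nonzero integer vector $u$ with $\|Gu\|_1\le D$ and $\|u\|_1\le 4^k$. After a change of sign, $2^g\le u_j<2^{g+1}$ for some $j$ and $g$. Taking each $u^i\in\{0,u\}$ yields all last coordinates

$$lDu_j+2^sD'z\qquad(0\le l<2^s,\ z\in\mathbb Z).$$

Since $D'\le Du_j<2D'$, every real number is within $2D'$ of one of these. The other coordinates have total norm at most $sD'$. Hence $\mu(\Lambda_{j,g})\le(s+2)D'$.

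In case 2, consider the point $(0,\dots,0,2^{s-1}D')$. A lattice point with some $u^i\neq0$ is at distance at least $2^{s-1}D'$ from it because of the $i$-th block. Every other lattice point is at least as far because of the last coordinate. Hence $\mu(\Lambda_{j,g})\ge2^{s-1}D'$ for all $j$ and $g$.

Applying Lemma 3 to each $\Lambda_{j,g}$ with $R=2^{s+1}D'$ completes the proof. ∎

Combining Lemmas 2 and 4 gives our main result.

**Theorem 2.** *The following statements hold for both $\mathrm{OPT}$ and $\mathrm{OPT}_0$, even on out-trees of depth two, with rates written in binary.*

**(a)** *For fixed $0<\varepsilon<1$, an $n^{1-\varepsilon}$-approximation yields a polynomial-time algorithm for $\mathrm{GapSVP}_\gamma$ with $\gamma=k^{O(1/\varepsilon)}$.*

**(b)** *There is a constant $c_0>0$ such that, for fixed $0<\delta\le1$, an $n^{c_0\delta}$-approximation yields a polynomial-time algorithm for $\mathrm{GapSVP}_{k^\delta}$.*

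**(c)** *There is no constant-factor approximation unless P = NP.*

*Proof.* Let $s\ge3$. For each list from Lemma 4, with $m$ forms, apply Lemma 2 with $K=2^sm$. The resulting trees have $n\le2^s(k+s)^c$ actors, for an absolute constant $c$.

If $\lambda_1\le d$, some tree has

$$\mathrm{OPT}_0/P\le2(s+2)m+4m+3\le6sm.$$

If $\lambda_1>3\cdot2^sd$, every tree has

$$\mathrm{OPT}/P\ge\tfrac12(2^sm/4-1)\ge2^sm/16.$$

An approximation with factor at most $2^s/(100s)$ on these trees therefore decides $\mathrm{GapSVP}_{3\cdot2^s}$. The running time is polynomial in $2^s$ and the input size.

For (a), take $s=\lceil(c+1)\varepsilon^{-1}\log_2k\rceil$. For (b), take $s=\lfloor\delta\log_2k\rfloor-2$ and $c_0=1/(2c+4)$. In both cases the factor is at most $2^s/(100s)$ for large $k$. For bounded $k$, enumerate the coefficient vectors with $\|u\|_1\le4^k$ in an LLL-reduced basis.

For (c), take $s$ to be a large constant, and use Wan's theorem that $\mathrm{GapSVP}_\gamma$ is NP-hard under deterministic reductions for every constant $\gamma$ [20]. ∎

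## 6 Hardness of Minimizing Memory Usage

For the exact problem it is convenient to track free memory. A *credit system* is a directed acyclic graph of actors with an initial credit $F\ge0$. Each actor has a repetition $r(u)$, which is a power of two, and an integer *gain* $g(u)$. A *run* is a sequence containing each actor $r(u)$ times such that, after every prefix:

- $x(u)\ge x(v)$ for every arc $(u,v)$, and
- the *credit* $F+\sum_u g(u)\nu(u)$ is nonnegative.

We encode a formula $Q_1X_1\cdots Q_kX_k\,(C_1\wedge\dots\wedge C_q)$ in which each clause has three literals on distinct variables. Deciding the truth of such formulas is PSPACE-complete [19].

A run will select a literal by passing a gate whose entry cost is the entire available credit. A selected literal returns credit just before each clause containing it is tested. For a clause containing its negation, it returns the credit just after the test.

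**Parameters.** Let $r_1=1$. Let $r_{j+1}=r_j$ if $X_j$ is existential, and $r_{j+1}=2r_j$ if it is universal. If $X_j$ occurs in $o_j$ clauses, put $N_j=o_jr_{k+1}/r_{j+1}$, and put $N_{k+1}=0$. Finally, set

$$H_{k+1}=4q2^k,\qquad H_j=4H_{j+1},\qquad F=3H_1.$$

Note that $H_{k+1}$ exceeds 3 and every $N_j$.

**Control actors.** These are listed below. The last column is used in the analysis.

| Actor | Range | Repetition | Gain | Base |
|---|---|---|---|---|
| $\mathsf{open}_j$ | $j\le k+1$ | $r_j$ | $-2H_j$ | $H_j$ |
| $\mathsf{lock}_j$ | $j\le k$ | $r_j$ | $-H_{j+1}$ | $3H_{j+1}$ |
| $\mathsf{unlock}_j$ | $j\le k$ | $r_j$ | $H_{j+1}$ | $H_j$ |
| $\mathsf{close}_j$ | $j\le k+1$ | $r_j$ | $2H_j-N_j$ | $3H_j$ |
| $\mathsf{test}_i$ | $i\le q$ | $r_{k+1}$ | $-H_{k+1}-1$ | $2$ |
| $\mathsf{reset}_i$ | $i\le q$ | $r_{k+1}$ | $H_{k+1}-2$ | $H_{k+1}$ |

Their intended order is the word $\mathcal B_1$, defined by the nested *blocks*

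$$\mathcal B_{k+1}=\mathsf{open}_{k+1}\ \mathsf{test}_1\ \mathsf{reset}_1\cdots\mathsf{test}_q\ \mathsf{reset}_q\ \mathsf{close}_{k+1},$$

$$\mathcal B_j=\mathsf{open}_j\ \mathsf{lock}_j\ (\mathcal B_{j+1})^{r_{j+1}/r_j}\ \mathsf{unlock}_j\ \mathsf{close}_j.$$

Join the control actors in one directed path, in order of first appearance in $\mathcal B_1$. We also write $\mathsf{reset}_0$ for $\mathsf{open}_{k+1}$.

**Auxiliary actors.** Variable $X_j$ has the following auxiliary actors. Each of them has an arc to $\mathsf{close}_j$.

- *Gates.* A gate for a literal $\ell$ is a path $\mathsf{in}_\ell\to\mathsf{out}_\ell\to\mathsf{refund}_\ell$ with gains $-H_j$, $H_j-1$ and $1$. It has arcs $\mathsf{open}_j\to\mathsf{in}_\ell$ and $\mathsf{lock}_j\to\mathsf{refund}_\ell$. The *key* of $\ell$ is $\mathsf{out}_\ell$. If $X_j$ is existential, both literals have gates, of repetition $r_j$. If it is universal, only $\neg X_j$ has a gate, of repetition $2r_j$.
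- *Switch.* If $X_j$ is universal, the key of the positive literal is an actor $\mathsf{switch}_j$. It has repetition $r_j$, gain $-N_j$, and an arc from $\mathsf{open}_{j+1}$.
- *Rewards.* For each clause $C_i$ involving $X_j$, and each $\ell\in\{X_j,\neg X_j\}$, there is a reward of $\ell$ with repetition $r_{k+1}$ and gain 1. It has an arc from the key of $\ell$. It also has an arc from $\mathsf{reset}_{i-1}$ if $\ell\in C_i$, and from $\mathsf{test}_i$ otherwise.

**Lemma 5.** *The credit system has a run if and only if the formula is true.*

*Proof. Accounting.* Consider a sequence that respects the arcs and whose control firings form a prefix of $\mathcal B_1$. A copy of a block is *active* between its open and its close, and *locked* between its lock and its unlock.

Every auxiliary actor $u$ of $X_j$ lies on a path from $\mathsf{open}_j$ to $\mathsf{close}_j$. It therefore fires only inside copies of $\mathcal B_j$, and exactly $r(u)/r_j$ times in each completed copy.

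For an active copy of $\mathcal B_j$ with $j\le k$, let $T_j$ count the tests fired in it whose clause involves $X_j$. Let $E_j$ be the total gain of the auxiliary firings of $X_j$ in it, minus $T_j$. Then

$$\text{credit}=\text{base of the last control actor fired}+\sum_{j\le k\text{ active}}E_j,\tag{2}$$

where the base is initially $3H_1$. This follows by induction from the table and two observations. First, a test lowers exactly three of the $E_j$ by one. Second, $E_j=N_j$ when $\mathsf{close}_j$ fires. Indeed, completed gates contribute zero, and the rest is $2N_j-N_j$ for an existential variable and $4N_j-N_j-2N_j$ for a universal one.

*A run implies truth.* We show by induction that every prefix of a run has two properties.

1. Its control firings form a prefix of $\mathcal B_1$.
2. In each copy of $\mathcal B_j$, the $\mathsf{in}$ actors of $X_j$ fire at most once in total before the lock, and never while the copy is locked.

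Assume both hold so far. We assign each locked block a *selected* literal $\ell_j$. For an existential variable it is the literal whose gate was entered, or $X_j$ if neither was. For a universal variable it is $\neg X_j$ until the second inner block opens, and $X_j$ from then on.

Let $\chi_j=1$ if the next letter of $\mathcal B_1$ is a test whose clause contains $\ell_j$, and let $\chi_j=0$ otherwise. We claim that

$$E_j\le\chi_j\quad\text{for every locked block.}\tag{3}$$

Gates never have positive total gain. The arcs from control actors allow at most $T_j+\chi_j$ reward firings of $\ell_j$ in the current copy. For an existential variable, the key of the other literal has not fired in this copy, so neither have its rewards. The same holds for a universal variable before the second inner block opens, since the switch needs both firings of $\mathsf{open}_{j+1}$.

After that moment, $T_j\ge N_j$. The gate of $\neg X_j$ has made at most one of its two passes, so the rewards of $\neg X_j$ have fired at most $N_j$ times. If the switch has not fired, $E_j\le N_j-T_j\le0$. If it has, its cost cancels these rewards. This proves (3).

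Let $\mathcal B_J$ be the innermost active block. All blocks around it are locked. By (2) and (3), the credit is bounded as follows.

| State of $\mathcal B_J$ | Credit at most |
|---|---|
| $J\le k$, before the lock, no gate entered | $H_J$ |
| $J\le k$, before the lock, a gate entered | $H_J-1$ |
| $J\le k$, locked | $3H_{J+1}$ |
| $J\le k$, after the unlock | $H_J+N_J$ |
| $J=k+1$ | $H_{k+1}+3$ |

The second row holds because refunds wait for the lock. In the fourth row all tests of the block are done. Rewards and switch together then gain at most $T_J+N_J$, since rewards of a positive universal literal require the switch.

The credit is thus below $2H_j$ for every active block $\mathcal B_j$, and below $H_j$ for every locked one. Apart from the next letter of $\mathcal B_1$, the only control actors that the control path permits to fire are the actors $\mathsf{open}_j$ of active blocks. These cost $2H_j$, so property 1 is preserved. Entering a gate costs $H_j$, so property 2 is preserved as well.

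Firing $\mathsf{test}_i$ requires credit $H_{k+1}+1$. By (2) and (3), some selected literal lies in $C_i$. Hence the selected literals satisfy all clauses in every copy of $\mathcal B_{k+1}$. An existential selection stays fixed throughout its inner block, and a universal variable takes both values in its two inner blocks. By induction from the inside out, the formula is true.

*Truth implies a run.* Fix a winning strategy for the existential variables. Fire the control actors in the order $\mathcal B_1$, and fire rewards and refunds as soon as the arcs allow. Insert the remaining firings as follows.

- When the second inner block of a universal variable opens, first fire that variable's switch and the rewards it releases.
- Before $\mathsf{lock}_j$, make one gate pass, that is, fire $\mathsf{in}$ and then $\mathsf{out}$. For an existential variable, use the literal chosen by the strategy.
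- After $\mathsf{unlock}_j$, make the remaining gate pass.

A switch is paid from a credit of $H_{j+1}>N_j$, and the $N_j$ overdue rewards restore it. Before every control firing, each locked block has $E_j=\chi_j$. By (2), both gate passes therefore start with credit exactly $H_j$, and the lock leaves $3H_{j+1}-1$ before its refund. Each $\mathsf{open}_j$ starts with credit $3H_j$. Before a test, the credit is $H_{k+1}$ plus the number of true literals in the clause, so the test is affordable. The second gate pass releases all remaining auxiliary firings before $\mathsf{close}_j$. The sequence is a run. ∎

We now implement credit by tokens. Large gains will not require large rates.

**Lemma 6.** *From a credit system we can construct, in polynomial time, an acyclic stream graph and an integer $M$ such that the system has a run if and only if $\mathrm{OPT}_0\le M$. All rates are 1 or 2, and all repetitions are powers of two.*

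*Proof.* Add actors $\mathsf{start}$ and $\mathsf{stop}$ of repetition 1, with arcs from $\mathsf{start}$ to every original actor and from every original actor to $\mathsf{stop}$. Call the arcs so far *old*, and let $R$ be the largest repetition so far. Let $Q\ge 2$ be a power of two, to be fixed below.

For each original actor $u$ and each term $2^i$ in the binary expansion of $|g(u)|$, create a *tank*. This is a channel $(a,b)$ with unit rates between two new actors of repetition $2^iQr(u)$. If $g(u)<0$, add the arcs $(a,u)$ and $(\mathsf{stop},b)$. If $g(u)>0$, add the arcs $(a,\mathsf{start})$ and $(u,b)$.

Replace every arc by a *link*. For equal repetitions, this is one channel with unit rates. Otherwise it is a path along which the repetition doubles at every step, with $(p,c)=(2,1)$, or halves at every step, with $(p,c)=(1,2)$.

The number $|E|$ of channels is polynomial in $\log Q$ and the input size. We can therefore choose $Q>(R+2)|E|$ with polynomially many bits. Put

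$$G^+=\sum_{g(u)>0}g(u)r(u),\qquad M=Q(G^++F+1)-1.$$

By (1), an admissible schedule from the empty state respects every arc. Between $\mathsf{start}$ and $\mathsf{stop}$, a tank of $u$ thus holds at least $2^iQ\nu(u)$ tokens if $g(u)<0$. It holds at least $2^iQ(r(u)-\nu(u))$ if $g(u)>0$. Together the tanks hold at least

$$Q\,(G^++F-\text{credit})\tag{4}$$

tokens. A peak of at most $M$ keeps the integer credit nonnegative, so the original actors perform a run.

Conversely, take a run, preceded by $\mathsf{start}$ and followed by $\mathsf{stop}$. Fire the inner actors of old links as soon as possible. This enables every firing that the old arcs allow, and each channel of an old link holds at most $R$ tokens.

Just before a firing that needs input from a tank source $a$, fire $a$ exactly as often as required, firing the inner actors of its link as soon as possible. Just after a firing that feeds a tank sink $b$, drain that link, always firing the fireable actor closest to $b$. Each channel of these links holds at most two tokens.

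All links together hold fewer than $Q$ tokens. Between $\mathsf{start}$ and $\mathsf{stop}$, the total in the tanks moves monotonically from one value of (4) to the next. It only rises before $\mathsf{start}$ and only falls after $\mathsf{stop}$. The peak is at most $M$. ∎

Finally, we remove the benefit of choosing the initial tokens.

**Lemma 7.** *Let $G=(V,E)$ be an acyclic stream graph whose repetitions are powers of two, and let $M\in\mathbb N$. In polynomial time we can construct $G'$ and $M'$ such that $\mathrm{OPT}(G')\le M'$ if and only if $\mathrm{OPT}_0(G)\le M$.*

*Proof.* Let $R=\max_u r(u)$ and $W=R(M+1)$. Add an actor $z$ of repetition 1. For each $(u,v)\in E$, add a triangle of new channels $(z,u)$, $(u,v)$ and $(v,z)$. On a triangle, each actor $y$ consumes and produces $W/r(y)$ tokens per firing. The number of tokens on a triangle is therefore invariant. Put $M'=|E|W+M$.

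Given a schedule of $G$ from the empty state with peak at most $M$, place $W$ tokens on each channel leaving $z$. Run the schedule and then fire $z$. This is admissible and has peak at most $M'$.

Conversely, take an admissible schedule of $G'$ with peak at most $M'$. Rotate it so that $z$ fires last, adjusting the initial fill-state accordingly. Every channel leaving $z$ now starts with at least $W$ tokens. So every triangle always holds at least $W$ tokens, and the original channels together always hold at most $M$.

It also follows that the new copy of $(u,v)$ starts with at most $M$ tokens. The difference $x(u)-x(v)$ is a multiple of $1/R$. If it were ever negative, that copy would hold at most $M-W/R<0$ tokens. Deleting $z$ therefore leaves a schedule of $G$ that is admissible from the empty state. By (1), its peak is at most $M$. ∎

**Theorem 3.** *With rates and $M$ written in binary, deciding whether $\mathrm{OPT}\le M$ is PSPACE-complete. Deciding whether $\mathrm{OPT}_0\le M$ is PSPACE-complete even on acyclic graphs whose rates are all 1 or 2.*

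*Proof.* Hardness follows from Lemmas 5–7. For membership, note that $r$ has polynomial bit length. Guess an initial fill-state with at most $M$ tokens, or take $t=0$. Then guess the schedule one firing at a time, storing only the firing counts and checking the fills by (1). This uses polynomial space, and NPSPACE = PSPACE. ∎

A schedule written as nested loops can be checked for admissibility and peak, bottom-up, in polynomial time. Consequently, unless NP = PSPACE, optimal schedules cannot always be written as nested loops of polynomial size.

## 7 Related Work

The closest work is [11], from which we take the objective, flexible initialization and CANONICAL. Its NP-hardness result comes from Minimum Feedback Arc Set. That problem has an $O(\log n\log\log n)$-approximation [7], so its hardness cannot account for the gaps of Theorem 2. Bhattacharyya, Murthy and Lee [5] give heuristics and an NP-hardness proof for prescribed initial tokens. Shared buffers have been treated by lifetime analysis [18], and exact buffer minimization by model checking [8]. For the shared objective, Theorem 3 shows that the problem is as hard as general reachability in an exponentially large state space.

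For single-rate graphs, Liu [16] solves rooted trees exactly, Jin et al. [10] study series-parallel graphs, and Anand [3] gives an $O(\log n)$-approximation for acyclic graphs. Expanding an SDF graph into a single-rate graph can take exponential space. Under the lattice assumption, Theorem 2 shows that these guarantees do not extend to multirate graphs by any other method either.

Several of our ideas have precedents. Lagarias [12] related simultaneous Diophantine approximation to short lattice vectors, and Eisenbrand and Rothvoß [6] used Diophantine approximation to prove hardness in real-time scheduling. Nested quantifier gadgets under a tight memory budget go back to Gilbert, Lengauer and Tarjan [9]. Their pebbling game relies on recomputation, whereas here the set of firings is fixed and only their order is chosen.

The assumption needed for Theorem 2(a) is not known to follow from P ≠ NP, since GapSVP with a gap of order $\sqrt k$ lies in NP ∩ coNP [1]. Theorem 2(b) transfers any polynomial-factor NP-hardness of GapSVP to scheduling. See [21] for recent work on the hardness factor of GapSVP; our proofs do not depend on it.

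## 8 Conclusion

Minimizing the shared memory of an SDF schedule is PSPACE-complete, both with flexible initialization and for acyclic graphs that start empty. A factor $2n$ is achievable in both versions. If GapSVP is intractable for every polynomial gap, no factor $n^{1-\varepsilon}$ is achievable, even on trees of depth two with binary-encoded rates.

The approximation lower bound uses large rates and concerns computing a memory size in advance. It remains open whether better factors are possible when the repetitions divide one another, or for an online scheduler that need not announce how much memory it will use.
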